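# Post-optimal analysis by ranking: how many best solutions determine the $l_1$ stability radius of the set of extreme solutions?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Boolean linear problem with $n$ variables and $m\ge2$ criteria, each having a unique minimizer. We ask how many next-best solutions of each criterion are needed, in the worst case, to estimate the $l_1$ stability radius of the set of these minimizers within a factor $t$. The number is exponential in $n$ for $t<2$ and is bounded independently of $n$ for $t\ge2$. The best such bound is $2^{\Theta(m^2)}$ for $t=2$, $2^{\Theta(m)}$ for fixed $t>2$, and at most $2\sqrt m+1$ for $t=4\sqrt m$. No other Hölder norm admits a bound independent of $n$. We also study algorithms that access the feasible set through a solver for the scalar problem. For sufficiently large $m\le n^{1/10}$, the optimal number of solver calls is $n^{\Theta(m)}$ for the exact radius and $n^{\Theta(\ln m)}$ for fixed $1<t<2$. For fixed $t>2$, if $m/\ln n$ is also large, it is $n^{\Theta(\ln(m/\ln n))}$, and ranking attains this order.

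**Keywords:** sensitivity analysis; extreme solutions; stability radius; $k$-best solutions; Boolean programming; oracle complexity

## 1. Introduction

The coefficients of a discrete optimization model are seldom known exactly, so it is useful to know how large an error a computed solution can tolerate. Qualitative stability analysis decides whether some positive error is tolerated. Quantitative analysis seeks the limiting level, called the stability radius (see Sotskov, Leontev and Gordeev, 1995). Formulae for this radius usually involve all feasible solutions, which makes them hard to evaluate.

Emelichev and Nikulin (2018) obtained attainable bounds on the stability radius of the set of extreme solutions, i.e. of the minimizers of the individual criteria. Other radii of this set were studied by Bukhtoyarov and Emelichev (2019) and Emelichev and Nikulin (2019). The 2018 paper ends by recalling two ways of avoiding enumeration in scalar problems. One uses a list of best solutions (Libura et al., 1998), and the other uses repeated calls of a solver (Chakravarti and Wagelmans, 1998). Efficient procedures for several criteria are left open there.

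Both ways suit the set of extreme solutions, since it is itself found by solving scalar problems. We study them for the $l_1$ norm. For a scalar Boolean problem with a unique optimum, the $l_1$ radius is the gap between the two best objective values (see, e.g., Friedlander, 2026, Lemma 2.2). With several criteria this is no longer true. A solution that overtakes the minimizer of one criterion may still lose to the minimizer of another, and then nothing new appears. The smallest gap to a non-extreme solution is exactly the lower bound $\phi^m(1)$ of Emelichev and Nikulin (2018), whose Theorem 1 places the radius within a factor $n$ of it. How much further down the rankings must one go to do better?

The table gives the worst-case answers for $m$ criteria with unique minimizers and a fixed accuracy factor $t$.

| Factor | Best solutions per criterion | Solver calls, any algorithm |
|---|---|---|
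| $t=1$ | more than $2^{n-3}$ | $n^{\Theta(m)}$ |
| $1<t<2$ | more than $2^{n-3}$ | $n^{\Theta(\ln m)}$ |
| $t=2$ | $2^{\Theta(m^2)}$ | at most $2^{O(m^2)}n$ |
| $t>2$ | $2^{\Theta(m)}$ | $n^{\Theta(\ln(m/\ln n))}$ |

The last two entries of the middle column are suprema over $n$. The lower bounds in the right column require $n$ and $m$ to be large, with $m\le n^{1/10}$ in the first row and $m\le2^{n^{1/10}}$ in the others. In the last row $m/\ln n$ must be large as well. Thus the factor 2 is a threshold for both approaches. We are not aware of earlier bounds of this kind for extreme solutions.

The proofs reduce the question to counting the vertices of the cube that lie near the convex hull of $m$ given vertices. Several of the tools are borrowed. Sparse approximation by sampling follows Althöfer (1994) and Lipton and Young (1994). One count adapts arguments of Johnson (1962) for codes and Füredi (1996) for cover-free families. Lemma 4 is the usual random construction of an almost independent sample space (cf. Naor and Naor, 1993). Hiding feasible points from a linear optimization oracle is a known technique, see Lee, Onn and Weismantel (2010).

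## 2. Problem formulation and basic definitions

Let $n\ge3$, $m\ge2$, $N_k=\{1,\dots,k\}$ and $X\subseteq\{0,1\}^n$. Let $C\in\mathbf R^{m\times n}$ have rows $C_i$. The problem $Z^m(C)$ is to find the set of *extreme solutions*

$$E=E^m(C)=\bigcup_{i\in N_m}\operatorname{Argmin}\{C_ix:\ x\in X\}.$$

It is *non-trivial* if $E\ne X$. Let $\|C'\|_{pq}$ be the $l_q$ norm of the vector of $l_p$ norms of the rows of $C'$. The *stability radius* is

$$\rho^m(p,q)=\sup\{\varepsilon>0:\ E^m(C+C')\subseteq E^m(C)\text{ whenever }\|C'\|_{pq}<\varepsilon\}.$$

Except in Example 1 we take $p=1$ and write $\rho=\rho^m(1,q)$.

Denote by $\mathcal Z(n,m)$ the class of non-trivial problems in which every criterion has a unique minimizer. In this class $|E|\le m$. The bounds of Section 3 rest only on this inequality, so they also hold for problems with ties if $m$ is replaced by $\max\{m,|E|\}$.

For a row $c\in\mathbf R^n$ and a point $x\in\{0,1\}^n\setminus E$, set

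$$g(c,x)=cx-\min_{v\in E}cv,\qquad d(x)=\min_{z\in\operatorname{conv}E}\|x-z\|_\infty>0,$$

$$r(c,x)=\min\{\|\delta\|_1:\ (c+\delta)x\le(c+\delta)v\ \text{ for all }v\in E\}.$$

The number $r(c,x)$ is the value of a linear program with $|E|$ constraints. By the minimax theorem, there is a row $u$ such that

$$\|u\|_1\le1,\qquad u(v-x)\ge d(x)\quad\text{for all }v\in E.\tag{1}$$

**Lemma 1** *For a non-trivial problem and any $q$,*

$$\rho=\min_{i\in N_m}\ \min_{x\in X\setminus E}r(C_i,x).\tag{2}$$

*If $g(c,x)>0$, then*

$$g(c,x)\le r(c,x)\le g(c,x)/d(x),\tag{3}$$

*with equality on the right when $c$ is constant on $E$.*

*Proof.* If $\|C'\|_{1q}$ is below the right-hand side of (2), then in each perturbed criterion every $x\in X\setminus E$ is strictly worse than some $v\in E$. Conversely, take $i,x,\delta$ attaining the minimum and add $\delta$ to row $i$. Then $x$ is at least as good as every point of $E$, so this criterion has a minimizer outside $E$. This proves (2).

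Write $g=g(c,x)$. An admissible $\delta$ satisfies $\delta(v-x)\ge g$ for a minimizer $v$ of $c$ on $E$, whence $\|\delta\|_1\ge g$. By (1), the row $gu/d(x)$ is admissible. Finally, if $c$ is constant on $E$, an admissible $\delta$ satisfies $\delta(z-x)\ge g$ on $\operatorname{conv}E$, so $\|\delta\|_1d(x)\ge g$. □

For each $i$, rank $X\setminus E$ by increasing $C_ix$. Let $\rho_L\ge\rho$ be obtained from (2) by keeping only the first $L$ solutions of each ranking. For $t\ge1$, the *ranking depth* $L(n,m,t)$ is the least $L$ such that $\rho_L\le t\rho$ for all problems in $\mathcal Z(n,m)$, however ties are ordered.

A *solver* receives a row $f$ and returns a minimizer of $fx$ on $X$. Consider algorithms, possibly randomized, that know $C$ and access $X$ only through a solver. Let $Q(n,m,t)$ be the least number of calls with which such an algorithm finds a number in $[\rho,t\rho]$ with probability at least $2/3$, for every problem in $\mathcal Z(n,m)$ and every solver.

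The procedure of Lawler (1972) lists the $k$ best solutions of a Boolean linear problem with $O(nk)$ calls. It also works when some variables are fixed, since fixing can be imposed by large penalties.

Finally, call a point $y\in\{0,1\}^n\setminus E$ *$t$-close* if $d(y)<1/t$. Let $T(n,m,t)$ be the largest number of $t$-close points over all non-empty $E\subseteq\{0,1\}^n$ with $|E|\le m$.

## 3. Bounds on the ranking depth and on the number of calls

**Theorem 1** *For every $t\ge1$ we have $L(n,m,t)\le T(n,m,t)+1$. The number $T=T(n,m,t)$ satisfies the following bounds:*

*(a) $T<2^{m(m-1)}$ if $t=2$;*

*(b) $T\le\big(\frac{2t-2}{t-2}\big)^m$ if $t>2$;*

*(c) $T\le\frac t2+\binom{m+s-1}{s}$ with $s=\lceil32m/t^2\rceil$, if $t\ge8$;*

*(d) $T\le2\sqrt m$ if $t=4\sqrt m$;*

*(e) $T\le\binom{m+s-1}{s}$ for every integer $s>2\ln n\big/\ln\frac{t^2}{4t-4}$, if $t>2$.*

*Proof.* Let $i$ and $x$ attain (2). If $x$ is among the first $T+1$ solutions for $C_i$, then $\rho_{T+1}=\rho$. Otherwise one of these solutions, say $y$, is not $t$-close. By (3),

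$$r(C_i,y)\le t\,g(C_i,y)\le t\,g(C_i,x)\le t\rho .$$

This proves the first assertion.

For each $t$-close $y$, fix a probability vector $\lambda^y$ on $E$ whose mean is at distance less than $1/t$ from $y$. This means that

$$\sum_{v\in E:\ v_j\ne y_j}\lambda^y_v<\frac1t,\qquad j\in N_n.\tag{4}$$

Applying (4) to a coordinate in which two $t$-close points $y\ne y'$ differ, we get

$$\sum_{v\in E}\min\{\lambda^y_v,\lambda^{y'}_v\}<\frac2t.\tag{5}$$

(a) By (4), $y_j$ is determined by the side of the hyperplane $\sum_v\lambda_vv_j=1/2$ on which $\lambda^y$ lies. If $v_j$ is constant on $E$, then $y_j$ is forced. The other coordinates give $h\le2^m-2$ distinct hyperplanes in the affine space $\sum_v\lambda_v=1$, whose dimension is at most $m-1$. They cut it into at most $(h+1)^{m-1}<2^{m(m-1)}$ open cells.

(b) By (5), $\|\lambda^y-\lambda^{y'}\|_1>2(1-2/t)$. The $l_1$ balls of radius $1-2/t$ around the vectors $\lambda^y$ are therefore disjoint. They lie in the ball of radius $2-2/t$ around the origin, and comparing volumes gives the bound.

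(c) Put $\theta=t/(16m)$. Let $\mu^y$ be obtained from $\lambda^y$ by replacing with zero all entries that are at least $\theta$. Call $y$ *diffuse* if $\|\mu^y\|_1>1/2$. We have $\|\mu^y\|_2^2\le\theta$, and (5) gives $\langle\mu^y,\mu^{y'}\rangle\le2\theta/t=1/(8m)$ for $y\ne y'$. If there are $D$ diffuse points, the Cauchy–Schwarz inequality yields

$$\frac{D^2}{4m}\le\Big\|\sum_{y\text{ diffuse}}\mu^y\Big\|_2^2\le D\theta+\frac{D^2}{8m}.$$

Hence $D\le t/2$. This part of the argument holds for every $t$.

If $y$ is not diffuse, then

$$\sum_{v\in E}\lfloor\lambda^y_v/\theta\rfloor\ge\frac1{4\theta}=\frac{4m}t\ge\frac{32m}{t^2}.$$

So there is a non-negative integer vector $\nu$ with sum $s$ such that $\theta\nu\le\lambda^y$. Since $s\theta\ge2/t$, inequality (5) shows that two points cannot share the same $\nu$. There are at most $\binom{m+s-1}{s}$ such vectors.

(d) Here $\theta=1/t$. Each $v\in E$ differs from $y$ in some coordinate, so $\lambda^y_v<\theta$ by (4). Thus all $t$-close points are diffuse, and $T\le t/2$.

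(e) Draw $s$ points independently according to $\lambda^y$. By (4) and the Chernoff bound, the probability that at least half of them differ from $y$ in a given coordinate is at most

$$\Big(\frac4t\Big(1-\frac1t\Big)\Big)^{s/2}<\frac1n .$$

Hence $y$ is the coordinatewise majority of some multiset of $s$ points of $E$. Counting the multisets gives the bound. □

Fix $\varepsilon>0$ and let $2+\varepsilon\le t\le n$. In (e) we may take $s$ with $\ln n/\ln t\le s=O(\ln n/\ln t)$. The inequality $\binom{m+s-1}{s}\le(e+em/s)^s$ then gives

$$T(n,m,t)\le n^{O(\omega)},\qquad\omega=1+\frac{\ln(2+m/\ln n)}{\ln t},\tag{6}$$

where the constant depends only on $\varepsilon$. Also $m\le n\,t^{\omega-1}\le n^\omega$.

The next theorem goes below the factor 2 by applying the ranking inside small subproblems.

**Theorem 2** *The following bounds are achieved by deterministic algorithms:*

*(a) $Q(n,m,t)=O\big(mn(m+T(n,m,t))\big)$ for $t\ge1$;*

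*(b) $Q(n,m,1+\varepsilon)\le n^{O(\varepsilon^{-2}\ln m)}$ for $0<\varepsilon\le1$;*

*(c) $Q(n,m,1)\le n^{O(m)}$.*

*Proof.* The set $E$ is found with $m$ calls. The $m+k$ best solutions of a criterion include its $k$ best non-extreme solutions, so (a) follows from Theorem 1.

For (b) and (c) we use the following algorithm with parameters $s$ and $k$. For each $i$ and each way of fixing at most $s$ variables, list the $k$ best non-extreme solutions $y$ of the restricted problem for $C_i$. Return the least value $r(C_i,y)$ found. By (2), the output is at least $\rho$. The number of calls is $O\big(m(2n+1)^sn(m+k)\big)$.

Let $c=C_i$, $x$ and $\delta$ attain (2), so that $\|\delta\|_1=\rho$.

(c) Take $s=m$ and $k=1$. Choosing a basic optimal solution of the linear program, we may assume that the support $J$ of $\delta$ has at most $m$ elements. When the variables in $J$ are fixed as in $x$, the algorithm finds $y\notin E$ with $cy\le cx$ and $\delta y=\delta x$. Then $\delta$ is admissible for $y$, so $r(c,y)\le\rho$.

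(b) Take $s=\lceil19\varepsilon^{-2}\ln m\rceil$. By (6), we can choose $k>T(n,m,3)$ with $k\le n^{O(\ln m)}$.

Draw $s$ indices independently, taking $j$ with probability $|\delta_j|/\rho$. For each drawn $j$ form the $j$-th unit row multiplied by $\rho\operatorname{sign}\delta_j$, and let $\hat\delta$ be the average of these rows. Its expectation is $\delta$, and $\|\hat\delta\|_1\le\rho$. By the inequality of Hoeffding (1963), for each $v\in E$,

$$\Pr\{\hat\delta(v-x)<\delta(v-x)-\varepsilon\rho/3\}\le e^{-s\varepsilon^2/18}<1/m .$$

So there is an outcome with

$$(c+\hat\delta)(x-v)\le\varepsilon\rho/3\quad\text{for all }v\in E.\tag{7}$$

Consider the list obtained when the variables in the support of $\hat\delta$ are fixed as in $x$. If it contains $x$, the output is $\rho$. Otherwise it contains a point $y$ with $d(y)\ge1/3$, $cy\le cx$ and $\hat\delta y=\hat\delta x$. Then (7) holds with $y$ in place of $x$. Let $u$ be the row given by (1) for $y$. The row $\hat\delta+\varepsilon\rho u$ is admissible for $y$, and therefore $r(c,y)\le(1+\varepsilon)\rho$. □

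Besides ranking, these algorithms only solve the linear programs that define $r$. In (a), $T$ may be replaced by any of its explicit bounds. For rational data and a polynomial-time solver, the running time is polynomial in the input length and in the stated bound on the number of calls.

## 4. Bound attainability

A *frame* is a non-empty set $E\subseteq\{0,1\}^n$ with $|E|\le m$, together with disjoint sets $I,K\subseteq N_n$, such that every $v\in E$ has exactly one 1 in $K$ and vanishes outside $I\cup K$. For $A\subseteq I$, the characteristic vector $\mathbf 1_A$ does not belong to $E$.

We shall construct a single row $c$ whose set of minimizers on $X$ is $E$. To obtain a problem in $\mathcal Z(n,m)$, we *split* it into the rows

$$c+\theta(\mathbf 1-2v)^T,\qquad v\in E,$$

where $\theta>0$ and $\mathbf 1$ is the all-ones vector. Rows are repeated if $|E|<m$. Up to a constant, the added term equals $\theta\|x-v\|_1$. Hence $v$ is the unique minimizer of its row, and the set of extreme solutions is $E$. Splitting changes each value of $r$ by at most $n\theta$. For small $\theta$, it thus preserves any finite collection of strict inequalities between objective values and between multiples of radii.

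**Lemma 2** *Let a frame have $I\cup K\ne N_n$. Let $\mathcal A$ be a non-empty family of subsets of $I$ with $d(\mathbf 1_A)<1/t$ for all $A\in\mathcal A$. Then $L(n,m,t)>|\mathcal A|$.*

*Proof.* Take $j\notin I\cup K$ and $\gamma>0$ such that $t(1+\gamma)<1/d(\mathbf 1_A)$ for all $A\in\mathcal A$. Let $c$ equal $-1$ on $K$, $\gamma$ at $j$, and $0$ elsewhere. Put

$$X_0=E\cup\{\mathbf 1_A:\ A\in\mathcal A\},\qquad X_1=X_0\cup\{\mathbf 1_{\{j\}}\}.$$

By Lemma 1, $r(c,\mathbf 1_A)=1/d(\mathbf 1_A)$ and $r(c,\mathbf 1_{\{j\}})=1+\gamma$. Moreover, $\mathbf 1_{\{j\}}$ is ranked after all the points $\mathbf 1_A$. After splitting, the two problems have the same first $|\mathcal A|$ entries in every ranking. The radius for $X_0$ is more than $t$ times the radius for $X_1$, so $\rho_{|\mathcal A|}>t\rho$ for $X_1$. □

The proof shows that no other estimate computed from $C$, $E$ and these lists can guarantee the factor $t$ either.

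**Lemma 3** *Let all points of a frame have the same number $b$ of ones in $I$. Let $S$ be a random $w$-element subset of $I$. Suppose that an integer $a\ge1$ and positive numbers $\alpha,\beta,\pi,\sigma$ satisfy:*

*(i) $d(\mathbf 1_A)\le\alpha$ whenever $|A|\le a$ and $\Pr\{A\subseteq S\}>0$;*

*(ii) $\Pr\{d(\mathbf 1_S)\ge\beta\}\ge3/4$;*

*(iii) $\Pr\{A\subseteq S\}\le\pi^{|A|}$ for all $A\subseteq I$;*

*(iv) $\beta\sigma>t\alpha(\sigma+w)$.*

*Then $Q(n,m,t)\ge\frac16\big(\frac{\alpha}{\sigma\pi}\big)^{a+1}$.*

*Proof.* Let $c$ equal $1$ on $I$, $-(b+\sigma)$ on $K$, and $0$ elsewhere. Then $c$ is constant on $E$, and $g(c,\mathbf 1_A)=\sigma+|A|$.

Let $X_0$ consist of $E$, the points $\mathbf 1_A$ with $A$ as in (i), and all points $\mathbf 1_A$ with $A\subseteq I$ and $|A|\ge\sigma/\alpha$. Put $X_S=X_0\cup\{\mathbf 1_S\}$. By Lemma 1, $r(c,x)\ge\sigma/\alpha$ on $X_0\setminus E$. When the event in (ii) occurs, $r(c,\mathbf 1_S)\le(\sigma+w)/\beta$. Split $c$ using one sufficiently small $\theta$ for all $S$. By (iv), on this event the radius $\rho_0$ for $X_0$ is more than $t$ times the radius for $X_S$.

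Fix a solver for $X_0$. Let the solver for $X_S$ give the same answer unless $\mathbf 1_S$ is strictly better. For a query $f$, put $P=\{j\in I:\ f_j<0\}$. If $|P|\ge\sigma/\alpha$, then $\mathbf 1_P\in X_0$ is no worse than $\mathbf 1_S$. If $|S\cap P|\le a$, then $\mathbf 1_{S\cap P}\in X_0$ is no worse than $\mathbf 1_S$. So the answers can differ only if $|P|<\sigma/\alpha$ and $|S\cap P|>a$. By (iii), this has probability at most $(\sigma\pi/\alpha)^{a+1}$.

The queries made on $X_0$ are independent of $S$. If an algorithm makes at most $Q$ calls, its runs on $X_0$ and $X_S$ with the same random bits therefore differ with probability at most $Q(\sigma\pi/\alpha)^{a+1}$. A correct algorithm returns a number below $\rho_0$ with probability at most $1/3$ on $X_0$, and with probability at least $\frac34\cdot\frac23=\frac12$ on $X_S$. Hence $Q(\sigma\pi/\alpha)^{a+1}\ge1/6$. □

Given disjoint blocks of coordinates, a *partial transversal* is a subset of their union with at most one element in each block.

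**Lemma 4** *Let $t\ge2$, let $a\ge1$ be an integer, and suppose that*

$$n\ge132\,ta,\qquad m\ge(528\,t)^{a+1}\ln n.\tag{8}$$

*Put $\ell=\lceil32t\rceil$. There is a frame with $I\cup K\ne N_n$ in which $I$ is a union of $B\ge a$ blocks of size $\ell$, with $B\ell\ge n/2$, such that:*

- *each point of $E$ has exactly one 1 in each block;*
- *$d(\mathbf 1_A)\le1/(8t)$ for every partial transversal $A\subseteq I$ with $|A|\le a$.*

*Proof.* Form $B+1=\lfloor(n-1)/\ell\rfloor$ blocks. Let $K$ be one of them and $I$ the union of the others. Since $\ell\le33t$, we have $B\ell\ge n-2\ell\ge n/2$ and $B\ge a$.

Choose $m$ points independently, each having a single 1 at an independent uniform position in every block. For a partial transversal $A$ of the $B+1$ blocks with $|A|\le a+1$, let $\nu(A)$ count the chosen points that equal 1 on $A$. This count is binomial with mean

$$\mu(A)=m\ell^{-|A|}\ge16^{a+1}\ln n\ge16(a+1)\ln n .$$

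By the Chernoff bounds, it lies outside $[\mu(A)/2,2\mu(A)]$ with probability at most $2e^{-\mu(A)/8}\le2n^{-2(a+1)}$. There are at most $(n+1)^{a+1}$ sets $A$, so for some choice all counts lie in these intervals. Let $E$ be the set of points of that choice.

For a partial transversal $A\subseteq I$ with $|A|\le a$, take the average of the $\nu(A)$ points that equal 1 on $A$. It agrees with $\mathbf 1_A$ on the blocks met by $A$. At a coordinate $j$ of any other block, including $K$, it equals

$$\frac{\nu(A\cup\{j\})}{\nu(A)}\le\frac4\ell\le\frac1{8t}.\qquad\square$$

**Theorem 3** *The ranking depth satisfies the following bounds:*

*(a) $L(n,m,t)>2^{n-3}$ if $1\le t<2$;*

*(b) $L(n,m,2)>2^{(k-1)(k-2)/2-k}$ if $k=\lfloor m/3\rfloor\ge2$ and $n\ge2^k+4$;*

*(c) $L(n,m,t)>(n/(2a))^a$ if $t\ge2$ and an integer $a\ge1$ satisfies (8).*

*Proof.* We apply Lemma 2 in each case.

(a) Take $|I|=n-3$, $K=\{j,j'\}$ and $E=\{\mathbf 1_{\{j\}},\mathbf 1_{I\cup\{j'\}}\}$. The midpoint of $E$ is at distance $1/2$ from $\mathbf 1_A$ for every $A\subseteq I$.

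(b) Index $I$ by the vectors $\xi\in\{0,1\}^k$ and let $|K|=3$. For $i\in N_k$ and $j\in K$, include in $E$ the point that equals $\xi_i$ at each $\xi\in I$ and has its 1 in $K$ at $j$.

Let $\lambda$ be a probability vector on $N_k$ with $\lambda\xi\ne1/2$ for all $\xi$, and put $A(\lambda)=\{\xi:\ \lambda\xi>1/2\}$. Giving the point $(i,j)$ the weight $\lambda_i/3$ shows that $d(\mathbf 1_{A(\lambda)})<1/2$.

The sets $A(\lambda)$ correspond to the sign patterns, without zeros, of linear forms with non-negative coefficients on $\{-1,1\}^k$. If arbitrary coefficients are allowed, such patterns correspond to the threshold functions of $k-1$ variables. There are at least $2^{(k-1)(k-2)/2}$ of these (Yajima and Ibaraki, 1965). Each is obtained from a pattern with non-negative coefficients by one of $2^k$ changes of signs of the variables. The bound follows.

(c) The frame of Lemma 4 has $\binom Ba\ell^a\ge(B\ell/a)^a\ge(n/(2a))^a$ partial transversals of size $a$ in $I$. □

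**Theorem 4** *The number of calls satisfies the following bounds:*

*(a) $Q(n,m,1)\ge\frac16n^{\lfloor m/2\rfloor/2}$ if $6\le m\le n^{1/10}$;*

*(b) for each $1\le t<2$ there are positive constants $c_t,m_t,n_t$ such that $Q(n,m,t)\ge n^{c_t\ln m}$ if $n\ge n_t$ and $m_t\le m\le2^{n^{1/10}}$;*

*(c) $Q(n,m,t)\ge\frac16n^{(a+1)/2}$ if $n$ exceeds an absolute constant, $2\le t\le n^{1/10}$, $m\le2^{n^{1/10}}$, and an integer $a\ge1$ satisfies (8).*

*Proof.* We apply Lemma 3 in each case.

For (a) and (b), let $|K|=2$ and let $I$ consist of $w$ blocks of size $\lfloor(n-2)/w\rfloor\ge n/(2w)$. For an integer $k$ specified below, let $E$ consist of all characteristic vectors of a union of $k$ blocks and one element of $K$. Thus $|E|=2\binom wk$.

Let $S$ contain one uniform element from each block, chosen independently. Condition (iii) holds with $\pi=2w/n$. The coordinates in $S$ of any point of $\operatorname{conv}E$ sum to $k$, so (ii) holds with $\beta=1-k/w$.

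(a) Take $w=\lfloor m/2\rfloor\ge3$, $k=1$, $a=w-1$ and $\sigma=w^3$. A set $A$ with $|A|\le a$ lies in a union of $w-1$ blocks. Averaging uniformly over these blocks and over $K$ gives (i) with $\alpha=1-1/(w-1)\ge1/2$. Condition (iv) holds because

$$\frac\beta\alpha=1+\frac1{w(w-2)}>1+\frac1{w^2}=\frac{\sigma+w}\sigma .$$

Finally, $\sigma\pi/\alpha\le4w^4/n\le n^{-1/2}$.

(b) Choose integers $h\ge2$ and $\kappa\ge1$, depending only on $t$, with $(1-1/h)\kappa>t(\kappa+1)/2$. For $m\ge2eh$, take

$$a=k=\Big\lfloor\frac{\ln(m/2)}{\ln(eh)}\Big\rfloor,\qquad w=ha,\qquad\sigma=\kappa w .$$

Then $|E|\le2(eh)^a\le m$. A set $A$ with $|A|\le a$ lies in the support of some $v\in E$. Since $w\ge2a$, there is $v'\in E$ whose support is disjoint from that of $v$. The midpoint of $v$ and $v'$ gives (i) with $\alpha=1/2$. Condition (iv) follows from the choice of $h$ and $\kappa$.

As $w\le hn^{1/10}$, we have $\sigma\pi/\alpha=4\kappa w^2/n\le n^{-1/2}$ for large $n$. Hence $Q\ge\frac16n^{(a+1)/2}\ge n^{a/2}$, and $a$ is of order $\ln m$.

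(c) Use the frame of Lemma 4 with $w=\sigma=\lceil\log_2m\rceil+2$. For large $n$ we have $w\le B$. Form $S$ by choosing $w$ of the blocks of $I$ uniformly, and then one uniform element in each. Condition (i) holds with $\alpha=1/(8t)$, and (iii) holds with $\pi=2w/n$.

A given $v\in E$ has at least $w/2$ ones in $S$ with probability at most $2^w\ell^{-w/2}\le2^{-w}\le1/(4m)$. If no $v\in E$ does, every point of $\operatorname{conv}E$ has a coordinate in $S$ below $1/2$. This gives (ii) with $\beta=1/2$. Condition (iv) reads $w/2>w/4$. Finally, $\sigma\pi/\alpha=16tw^2/n\le n^{-1/2}$ for large $n$. □

The following corollaries compare the bounds of the two sections.

**Corollary 1** *Let $L^*(m,t)=\sup_nL(n,m,t)$. Then $L^*(m,t)$ is finite if and only if $t\ge2$. Moreover,*

$$\ln L^*(m,2)=\Theta(m^2)\ \text{ as }m\to\infty,\qquad L^*(m,4\sqrt m)\le2\sqrt m+1 .$$

*If $t\ge2+\varepsilon$ and $m\ge(528t)^2\ln(133t)$, then*

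$$\ln L^*(m,t)=\Omega(m/t^2)\quad\text{and}\quad\ln L^*(m,t)=O(m\ln t/t^2),$$

*with constants depending only on $\varepsilon>0$.*

*Proof.* The first assertions follow from Theorem 1(a),(d) and Theorem 3(a),(b). For the last upper bound, use Theorem 1(b) when $t\le8$. When $t\ge8$, use Theorem 1(c), where $s\le33m/t^2$ and $\binom{m+s-1}s\le(e+et^2/32)^s$. For the lower bound, use Theorem 3(c) with $a=1$ and $n=\lfloor\exp(m/(528t)^2)\rfloor$. □

**Corollary 2** *Let $n$ be sufficiently large, $2+\varepsilon\le t\le n^{1/10}$ and $(528t)^2\ln n\le m\le2^{n^{1/10}}$. Then both $L(n,m,t)$ and $Q(n,m,t)$ equal*

$$n^{\Theta(\ln(m/\ln n)/\ln t)},$$

*with constants depending only on $\varepsilon>0$.*

*Proof.* The upper bounds follow from (6), Theorem 1 and Theorem 2(a). For the lower bounds, take

$$a=\Big\lfloor\frac{\ln(m/\ln n)}{\ln(528t)}\Big\rfloor-1 .$$

Then $1\le a\le n^{1/10}$, condition (8) holds, and $a$ is of order $\ln(m/\ln n)/\ln t$. By Theorems 3(c) and 4(c), both quantities are at least $n^{a/2}$. □

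In this range no use of the solver improves on ranking by more than a constant factor in the exponent.

**Corollary 3** *Let $m=m(n)\le n^{O(1)}$. For fixed $1\le t<2$, the number $Q(n,m,t)$ is polynomially bounded if and only if $m=O(1)$. For fixed $t>2$, it is polynomially bounded if and only if $m=O(\ln n)$. For every fixed $\varepsilon>0$, the factor $m^\varepsilon$ is achieved with polynomially many calls.*

*Proof.* The first assertion follows from Theorems 2(c) and 4(b). The second follows from (6), Theorem 2(a) and Corollary 2. For the third, use Theorem 2(c) if $m^\varepsilon<3$. Otherwise use (6) and Theorem 2(a) with $t=\min\{m^\varepsilon,n\}$, for which $\omega=O(1)$. □

The last example shows that a depth independent of $n$ is possible only for the $l_1$ norm.

**Example 1** Let $p>1$ and $1/p+1/p^*=1$. If $E=\{x^0\}$, then

$$\rho^m(p,q)=\min_{i\in N_m}\ \min_{x\in X\setminus\{x^0\}}\frac{C_i(x-x^0)}{\|x-x^0\|_{p^*}}.$$

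This is Corollary 1 of Emelichev and Nikulin (2018), where the inner maximum should be read as a minimum. Let all rows of $C$ equal $(1,0,\dots,0,1)$, and put

$$X_0=\{\mathbf 0\}\cup\{\mathbf 1_{\{1,j\}}:\ 1<j<n\},\qquad X_1=X_0\cup\{\mathbf 1\}.$$

The two problems have the same $n-2$ best non-extreme solutions. The radius is $2^{-1/p^*}$ for $X_0$ and at most $2n^{-1/p^*}$ for $X_1$. Hence no list of bounded length determines the radius within any fixed factor.

## 5. Conclusion

For Boolean problems whose criteria have unique minimizers, the $l_1$ stability radius of the set of extreme solutions can be estimated within a factor 2 from a number of best solutions that depends only on the number of criteria. No smaller factor, and no other Hölder norm, has this property. Every fixed factor above 1 is still achievable with $n^{O(\ln m)}$ solver calls. For fixed factors between 1 and 2, this exponent has the optimal order in the range of Theorem 4(b).

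Some questions are not settled here. For growing $t$, the two bounds in Corollary 1 differ by a factor $\ln t$ in the exponent, as do the classical bounds for cover-free families. The number of calls needed for the factor exactly 2 has not been determined. Finally, the lower bounds concern general feasible sets accessed through rankings or a solver, and they leave room for faster methods in particular combinatorial problems.
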